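# A SHORT PRIMAL PROOF OF EXACT DEMIXING UNDER LOCAL SUBSPACE COHERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhou and Liang gave a local subspace coherence condition under which $\ell_1$ minimization separates two signals that are sparse in two orthonormal bases. In their model, one support is fixed, the other is Bernoulli, and the signs are independent and symmetric. We give a short and complete proof of their theorem that uses no dual certificate and no matrix concentration. Its only tools are convexity, the bound $\cosh u\le e^{u^2/2}$ and Markov's inequality. The theorem follows with the explicit constant $C_0=4$, in every dimension $n\ge2$ if the first component is non-zero, and for $n\ge e^{13}$ otherwise. An example shows that the latter case does require a lower bound on $n$.

***Index Terms***— signal demixing, local subspace coherence, $\ell_1$ minimization, contraction principle.

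## 1. INTRODUCTION

Suppose that two unknown vectors $\mathbf x_0,\mathbf y_0\in\mathbb R^n$ are seen only through their sum

$$\mathbf z_0=\mathbf x_0+\mathbf y_0. \tag{1}$$

Let $\mathbf\Psi,\mathbf\Phi\in\mathbb R^{n\times n}$ be orthogonal matrices with rows $\boldsymbol\psi_i^\top$ and $\boldsymbol\phi_j^\top$. When $\mathbf\Psi\mathbf x_0$ and $\mathbf\Phi\mathbf y_0$ are sparse, the standard way to separate the two vectors is to fix $\lambda>0$ and solve

$$\min_{\mathbf x,\mathbf y\in\mathbb R^n}\ \|\mathbf\Psi\mathbf x\|_1+\lambda\|\mathbf\Phi\mathbf y\|_1\quad\text{s.t.}\quad\mathbf x+\mathbf y=\mathbf z_0. \tag{P}$$

We call **(P)** *exact* if $(\mathbf x_0,\mathbf y_0)$ is its only minimizer.

Many guarantees for **(P)** are stated through the mutual coherence $\max_{i,j}|\langle\boldsymbol\psi_i,\boldsymbol\phi_j\rangle|$. In this setting, [2] treats arbitrary supports, [3] treats random supports, [4] allows one support to be fixed, and [5] allows non-uniform random supports. Zhou and Liang [1, Theorem 1] replace the mutual coherence by the lengths of the projections of the $\boldsymbol\phi_j$ onto the subspace that carries $\mathbf x_0$. Their theorem is the subject of this paper.

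The proof outlined in [1] builds an approximate dual certificate by the golfing scheme [6]. It tracks the iterates in a weighted infinity norm [7] and verifies four conditions, one of which is a spectral norm bound for a random operator. We know of no other proof of the theorem. The other usual route to such results, followed for instance in [3, 5], uses a least squares certificate [8]. It needs the conditioning of a random submatrix, together with further estimates for the entries of the certificate.

We instead work directly with the first-order optimality condition, as in the null space and descent cone analyses of [2, 9]. The main tool is an elementary case of the contraction principle [10, Theorem 4.12]. The closest argument that we know is the proof of $\ell_1$ row sampling by Cohen and Peng [11, Section 8], which builds on Talagrand [12]. There, contraction removes the absolute values, and a projection reduces the supremum to finitely many sums of random signs. We borrow this pattern. Contraction also gives a short analysis of dictionary learning in [13]. More recently, [14] reduces first-order optimality in nonconvex robust PCA to a similar process of centered Bernoulli variables times absolute values, and bounds it by chaining.

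Our contribution has three parts: 1) we observe that the *mean* of the directional derivative of **(P)** is a norm whose unit ball lies in the convex hull of at most $4n$ explicit vectors; 2) we deduce, by one exponential moment estimate, an exactness condition for every $\lambda\in(0,1]$ in the random model of [1]; 3) we recover the theorem of [1] with an explicit constant, and we make explicit a restriction on $n$ that its statement needs in the degenerate case $\mathbf x_0=\mathbf 0$.

Throughout, logarithms are natural, $[n]=\{1,\dots,n\}$, and a *random sign* is uniform on $\{-1,+1\}$.

## 2. PRELIMINARY

Let $\mathcal S_x$ and $\mathcal S_y$ be the supports of $\boldsymbol\theta_x:=\mathbf\Psi\mathbf x_0$ and $\boldsymbol\theta_y:=\mathbf\Phi\mathbf y_0$. Let $\mathrm P_{\mathcal X}$ be the orthogonal projection onto $\mathcal X:=\operatorname{span}\{\boldsymbol\psi_i: i\in\mathcal S_x\}$. The signal model is that of [1], with the independence spelled out.

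**Assumption 1.** *The pair $(\mathbf x_0,\mathbf y_0)$ is generated as follows.*

1. *The set $\mathcal S_x$ is deterministic. Each $j\in[n]$ belongs to $\mathcal S_y$ with probability $p_j$, independently of the other indices.*
2. *Given the supports, the signs of the non-zero entries of $\boldsymbol\theta_x$ and $\boldsymbol\theta_y$ are independent random signs.*

Nothing is assumed about the magnitudes of the non-zero entries.

**Definition 1** ([1]). *The local subspace coherence of $\boldsymbol\phi_j$ with $\mathcal X$ is $\mu(\mathcal X,\boldsymbol\phi_j):=\|\mathrm P_{\mathcal X}\boldsymbol\phi_j\|_2$.*

Since the $\boldsymbol\phi_j$ form an orthonormal basis,

$$\textstyle\sum_{j=1}^n\mu^2(\mathcal X,\boldsymbol\phi_j)=\operatorname{tr}\mathrm P_{\mathcal X}=|\mathcal S_x|. \tag{2}$$

We need one lemma. It combines Hoeffding's convexity argument [15] with the contraction principle [10] for the absolute value, and we include its proof.

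**Lemma 1.** *Let $w,\ell$ be continuous real functions on a non-empty compact set $K$. Let $\xi\in[-1,1]$ be a random variable with mean zero, and let $r$ be a random sign. Then both*

$$\mathbb E\max_K e^{w+\xi\ell}\qquad\text{and}\qquad\mathbb E\max_K e^{w+\xi|\ell|}$$

*are at most $\mathbb E\max_K e^{w+r\ell}$.*

*Proof.* The functions $F(a):=\max_Ke^{w+a\ell}$ and $G(a):=\max_Ke^{w+a|\ell|}$ are convex, so they lie below their chords on $[-1,1]$. Hence

$$\mathbb EF(\xi)\le\tfrac12\big(F(1)+F(-1)\big),\qquad \mathbb EG(\xi)\le\tfrac12\big(G(1)+G(-1)\big).$$

Since $|\ell|=\max\{\ell,-\ell\}$, we have $G(1)=\max\{F(1),F(-1)\}$ and $G(-1)\le\min\{F(1),F(-1)\}$. Thus both expectations are at most $\frac12(F(1)+F(-1))=\mathbb EF(r)$. □

## 3. MAIN RESULT AND DISCUSSION

We state the result for a general weight $\lambda$. The theorem of [1] corresponds to $\lambda=1/\log n$.

**Theorem 1.** *Let Assumption 1 hold and let $0<\lambda\le1$. Suppose that for every $j\in[n]$,*

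$$p_j<1\qquad\text{and}\qquad 1-p_j\ge 2\lambda^{-2}\mu(\mathcal X,\boldsymbol\phi_j). \tag{3}$$

*Then **(P)** is exact with probability at least $1-4n\,e^{-1/(4\lambda^2)}$.*

*Proof.* Put

$$\boldsymbol\gamma:=\sum_{i\in\mathcal S_x}\operatorname{sgn}(\theta_{x,i})\boldsymbol\psi_i,\qquad \eta_j:=\operatorname{sgn}(\theta_{y,j})\in\{0,\pm1\},\qquad b_j:=|\eta_j|.$$

Then $\boldsymbol\gamma,\eta_1,\dots,\eta_n$ are independent, $\mathbb Eb_j=p_j$, and $\mathbb E[\eta_j\mid b_j]=0$. For $\mathbf h\in\mathbb R^n$, write $h_j:=\langle\boldsymbol\phi_j,\mathbf h\rangle$.

*Step 1: split off the mean.* Every feasible pair has the form $(\mathbf x_0+\mathbf h,\mathbf y_0-\mathbf h)$. We apply $|a+u|-|a|\ge\operatorname{sgn}(a)u$ to the coordinates in the supports. The objective at this pair then exceeds the objective at $(\mathbf x_0,\mathbf y_0)$ by at least

$$\langle\boldsymbol\gamma,\mathbf h\rangle+\sum_{i\notin\mathcal S_x}|\langle\boldsymbol\psi_i,\mathbf h\rangle|+\lambda\sum_{j}\big((1-b_j)|h_j|-\eta_jh_j\big)=N(\mathbf h)-R(\mathbf h),$$

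where

$$N(\mathbf h):=\sum_{i\notin\mathcal S_x}|\langle\boldsymbol\psi_i,\mathbf h\rangle|+\lambda\sum_j(1-p_j)|h_j|,$$

$$R(\mathbf h):=-\langle\boldsymbol\gamma,\mathbf h\rangle+\lambda\sum_j\big(\eta_jh_j+(b_j-p_j)|h_j|\big).$$

Since all $p_j<1$, the deterministic function $N$ is a norm. Let $K$ be its closed unit ball, and put $Z:=\max_KR$. By positive homogeneity, $R(\mathbf h)\le ZN(\mathbf h)$ for all $\mathbf h$. Therefore **(P)** is exact whenever $Z<1$.

*Step 2: remove the absolute values.* Fix $t>0$. We modify the exponent in $\mathbb Ee^{tZ}=\mathbb E\max_Ke^{tR}$ for $j=1,\dots,n$ in turn. Each time we use Lemma 1 with $\ell(\mathbf h)=t\lambda h_j$, and with $w$ collecting the remaining terms.

First, condition on $b_j$ and on all the other variables except $\eta_j$. The first bound of the lemma, with $\xi=\eta_j$, replaces $\eta_jh_j$ by $r_jh_j$. Now $b_j$ occurs only in $(b_j-p_j)|h_j|$, and it is independent of the rest of the exponent. The second bound, with $\xi=b_j-p_j$, replaces this term by $r_j'h_j$. Here $r_j,r_j'$ are new independent random signs. Neither replacement decreases the expectation, so

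$$\mathbb Ee^{tZ}\le\mathbb E\max_{\mathbf h\in K}e^{t\langle\mathbf g,\mathbf h\rangle},\qquad \mathbf g:=-\boldsymbol\gamma+\lambda\sum_j(r_j+r_j')\boldsymbol\phi_j. \tag{4}$$

*Step 3: pass to $4n$ vectors.* Put $\mathbf v_j:=\mathrm P_{\mathcal X}\boldsymbol\phi_j/(\lambda(1-p_j))$, so that $\|\mathbf v_j\|_2\le\lambda/2$ by eq. (3). The decomposition $\mathbf h=(\mathbf h-\mathrm P_{\mathcal X}\mathbf h)+\mathrm P_{\mathcal X}\mathbf h$ reads

$$\mathbf h=\sum_{i\notin\mathcal S_x}\langle\boldsymbol\psi_i,\mathbf h\rangle\,\boldsymbol\psi_i+\sum_j\lambda(1-p_j)h_j\,\mathbf v_j. \tag{5}$$

The absolute values of the coefficients in eq. (5) sum to $N(\mathbf h)$. Hence $K$ lies in the convex hull of the set

$$V:=\{\pm\boldsymbol\psi_i:i\notin\mathcal S_x\}\cup\{\pm\mathbf v_j:j\in[n]\},\qquad |V|\le4n.$$

For fixed $\mathbf v$, the variable $\langle\mathbf g,\mathbf v\rangle$ is a linear combination of independent random signs. Its squared coefficients sum to $\|\mathrm P_{\mathcal X}\mathbf v\|_2^2+2\lambda^2\|\mathbf v\|_2^2$. This sum equals $2\lambda^2$ for $\mathbf v=\pm\boldsymbol\psi_i$ with $i\notin\mathcal S_x$. It is at most $(1+2\lambda^2)\lambda^2/4\le2\lambda^2$ for $\mathbf v=\pm\mathbf v_j$. Thus $\cosh u\le e^{u^2/2}$ gives $\mathbb Ee^{t\langle\mathbf g,\mathbf v\rangle}\le e^{t^2\lambda^2}$ for all $\mathbf v\in V$. By Markov's inequality and eq. (4),

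$$\mathbb P(Z\ge1)\le e^{-t}\sum_{\mathbf v\in V}\mathbb Ee^{t\langle\mathbf g,\mathbf v\rangle}\le4n\,e^{-t+t^2\lambda^2}.$$

Take $t=1/(2\lambda^2)$. □

The statement of [1] now follows by arithmetic.

**Corollary 1** (Theorem 1 of [1]). *Let Assumption 1 hold, let $n\ge2$, and take $\lambda=1/\log n$. Suppose that for every $j\in[n]$,*

$$1-p_j\ge C_0\,\mu(\mathcal X,\boldsymbol\phi_j)\log^2n\qquad\text{and}\qquad1-p_j\ge n^{-3}. \tag{6}$$

*Then **(P)** is exact with probability at least $1-n^{-\sqrt{C_0}}$ in each of the following cases:*

1. *$C_0\ge2$ and $\log n\ge4\sqrt{C_0}+5$;*
2. *$C_0=4$ and $\mathbf x_0\ne\mathbf 0$, with no further restriction on $n$.*

*Proof.* Write $L=\log n$. In case 1, we have $\lambda\le1$, and eq. (6) implies eq. (3). Moreover, $L^2/4-(1+\sqrt{C_0})L\ge L/4\ge\log4$. So the failure probability is at most $4ne^{-L^2/4}\le n^{-\sqrt{C_0}}$.

In case 2, eq. (2) gives an index $j$ with $\mu(\mathcal X,\boldsymbol\phi_j)\ge n^{-1/2}$. Then eq. (6) forces $\sqrt n\ge4L^2$, that is, $L/2-2\log L\ge\log4$. The left side is convex in $L$. It is smaller than $\log 4$ at $L=\log2$ and at $L=13$, because $\sqrt2<4\log^22$ and $e^{6.5}<676$. Hence $L>13=4\sqrt{C_0}+5$, and case 1 applies. □

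The proof shows where the local subspace coherence enters. In eq. (5), the coordinate $h_j$ adds $h_j\mathrm P_{\mathcal X}\boldsymbol\phi_j$ to the part of $\mathbf h$ in $\mathcal X$, at an average cost of $\lambda(1-p_j)|h_j|$. Condition (3) compares the length of this contribution with its cost. Uniqueness comes from the strict inequality $Z<1$, so no separate argument for $\mathcal X\cap\operatorname{span}\{\boldsymbol\phi_j:j\in\mathcal S_y\}=\{\mathbf 0\}$ is needed. The second condition in eq. (6) is used only to ensure that $p_j<1$.

Theorem 1 also saves a logarithm if the weight is changed. For $0<\varepsilon<1$, take $\lambda^{-2}=4\log(4n/\varepsilon)$. Then **(P)** is exact with probability at least $1-\varepsilon$, provided that for all $j$,

$$p_j<1\qquad\text{and}\qquad1-p_j\ge8\,\mu(\mathcal X,\boldsymbol\phi_j)\log(4n/\varepsilon). \tag{7}$$

We close with two examples. The first evaluates these conditions, and the second explains the restriction on $n$ in Corollary 1.

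**Example 1.** *$|\langle\boldsymbol\psi_i,\boldsymbol\phi_j\rangle|=n^{-1/2}$ for all $i,j$, and $p_j=p<1$.*

The Hadamard and canonical bases form such a pair. Here $\mu(\mathcal X,\boldsymbol\phi_j)=\sqrt{|\mathcal S_x|/n}$, so eq. (3) becomes

$$|\mathcal S_x|\le\tfrac14(1-p)^2\lambda^4n.$$

For fixed $p$ and $\lambda=1/\log n$, this is the order $n/\log^4n$ obtained in [1]. The weight used in eq. (7), with $\varepsilon=1/n$, allows the order $n/\log^2n$.

**Example 2.** *$\mathbf x_0=\mathbf 0$, $p_j=\frac12$, and $\boldsymbol\psi_1=m^{-1/2}(\boldsymbol\phi_1+\dots+\boldsymbol\phi_m)$.*

Take $n\ge2$, $\lambda=1/\log n$ and $m=\lfloor\log^2n\rfloor+1\le n$. All the coherences vanish, so eq. (6) holds for every $C_0$. With probability $2\cdot4^{-m}$, the first $m$ entries of $\boldsymbol\theta_y$ are non-zero and have a common sign $\sigma$. For small $\tau>0$, the perturbation $\mathbf h=\tau\sigma\boldsymbol\psi_1$ then changes the objective by $\tau(1-\lambda\sqrt m)<0$. Hence

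$$\mathbb P\big(\textbf{(P)}\text{ is not exact}\big)\ge2\cdot4^{-m}\ge\tfrac12\,n^{-(\log4)\log n}. \tag{8}$$

The statement in [1] mentions no lower bound on $n$. By eq. (8), its conclusion fails in this example whenever $\sqrt{C_0}>1+(\log4)\log n$. At $n=2$, where $m=1$, it fails for every $C_0>1$. So the requirement in case 1 of Corollary 1, that $\log n$ be at least of order $\sqrt{C_0}$, cannot be dropped. The example also shows that the bound $4ne^{-(\log^2n)/4}$ from Theorem 1 is optimal for large $n$, up to the constant in the exponent.

## 4. CONCLUSION

We have proved the demixing theorem of Zhou and Liang by comparing the directional derivative of the objective with its mean. The mean is a norm, and the fluctuation on its unit ball is controlled by at most $4n$ sums of independent random signs. In their random model, this gives the theorem with $C_0=4$ whenever $\mathbf x_0\neq\mathbf 0$ or $n\ge e^{13}$, together with an exactness condition for every weight $\lambda\in(0,1]$.
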